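\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Sample Complexity of BAI-MCTS for Multi-Link Channel Allocation: When Counting Meets the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel allocation in dense WiFi 7 networks can be learned by Best-Arm Identification-enabled Monte Carlo Tree Search (BAI-MCTS), an algorithm of Lian, Tong, Zhang and Fu. Their main theorem bounds its asymptotic expected sample complexity by a sum of characteristic times, one for each layer of the tree. The existing proof imports the asymptotic optimality of a top-two bandit algorithm and treats the rewards of inner nodes as Gaussian. This paper gives a short, self-contained proof for the same algorithm with the same constant. A counting argument bounds the stopping time for every sequence of rewards. Consequently, the only probabilistic tools needed are the strong law of large numbers and bounded convergence, and the rewards need only have finite means. The argument also gives the exact asymptotic sample complexity. Two examples show that the standing assumption of a unique best child cannot be dropped, and that a separate claim of near-optimality for the returned allocation does not hold.
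\end{abstract}

\section{Introduction}
Multi-Link Operation (MLO) lets a WiFi 7 station transmit in several bands at once. A coordinator serving $N$ stations, each with $K$ link configurations, must then choose among $K^N$ allocations whose throughputs it learns by trying them. Lian, Tong, Zhang and Fu \cite{lian} arrange these allocations as the leaves of a tree and search it with BAI-MCTS. Every inner node runs the EB-TC$_\epsilon$ rule of Jourdan, Degenne and Kaufmann \cite{jdk}, and the layers are fixed one at a time. The main theorem \cite[Theorem 1]{lian} bounds the expected number of time slots as the confidence parameter $\delta$ tends to zero.

Most of the work behind that theorem is done in \cite{jdk}. The proof in \cite{lian} quotes the asymptotic optimality of EB-TC$_\epsilon$, together with a lemma that controls the sampling ratios after a random time of finite mean. These results rely on concentration inequalities for independent sub-Gaussian rewards. However, the rewards returned by an inner node come from an adaptive algorithm, and in general they are neither independent nor identically distributed. The proof in \cite{lian} bridges this difference by a Gaussian approximation whose error it does not estimate.

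This paper shows that neither concentration nor approximation is needed. The empirical gap in the stopping statistic is increased by a positive slack. Hence the statistic can be small only if one of the two children being compared has few visits, and the sampling rule favors that child. This can happen only a limited number of times, whatever the rewards are. The stopping time is therefore surely $O(\log(1/\delta))$, and almost sure limits pass to expectations. It then suffices to prove convergence along a fixed sample path, with no rate. Convergence of running averages, unlike independence, is inherited from one layer by the next.

We obtain three results.
\begin{itemize}
\item We prove \cite[Theorem 1]{lian} for all integrable rewards. The whole proof is Appendix~\ref{appA}. It consists of three deterministic lemmas and a passage to the limit, and it quotes no result about bandits.
\item The same lemmas give the exact limit of the normalized sample complexity and identify the returned leaf.
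\item We show that the bound can fail when best children are tied, so the uniqueness assumed in \cite{lian} is needed.
\end{itemize}

Section~\ref{secRW} discusses earlier work and the ideas borrowed from it. Sections~\ref{secSM} and~\ref{secPF} set up the model and the characteristic times. Section~\ref{secBA} recalls the algorithm and states the theorems. Section~\ref{secEx} contains the examples, and Section~\ref{secCon} discusses limitations.

\section{Related Work}\label{secRW}
Optimal allocations for selecting the best arm were characterized by Glynn and Juneja \cite{gj} and, at fixed confidence, by Garivier and Kaufmann \cite{gk}. For Gaussian arms of equal variance, the pairwise costs are equal, and the squared weight of the best arm is the sum of the other squared weights. Lemma~\ref{lemOpt} reproves this known fact. Ref.~\cite{gk} derives an almost sure stopping bound from the law of large numbers, but uses a separate concentration argument for the expectation. Chen and Ryzhov \cite{cr} prove almost sure convergence for a rule that enforces the balance of squares directly. Cho and Kallus \cite{ck} pass from an almost sure stopping bound to an expected one for a different algorithm.

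Top-two algorithms originate with Russo \cite{russo}. You, Qin, Wang and Yang \cite{you} introduced the adaptive proportions used here and proved their optimality for top-two Thompson sampling. Ref.~\cite{jdk} combined them with a slack and with tracking, and observed that the slack induces exploration. These two papers are the closest to ours. The plan of Lemma~\ref{lemConv}, which first balances the squares and then bounds each sampling ratio from above, is theirs. The tracking bound \eqref{eqTrack} is a version of \cite[Lemma 2]{jdk}. Our Lemma~\ref{lemCount} is related to the pigeonhole argument of \cite[Lemma 4]{jdk}, which is applied there on a concentration event and with fixed proportions. Our contribution is to count on every sample path, and to use that one count for both exploration and integrability. Later analyses of other top-two rules use fluid dynamics \cite{bja}, or time-uniform concentration and exploration times of finite mean \cite{nd}.

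In tree search, the drift of the rewards at inner nodes has been studied since UCT \cite{ks}, where tail bounds are propagated from layer to layer. Kaufmann and Koolen \cite{kk} instead propagate confidence intervals from the leaves. We propagate only limits. We know of no proof of the theorem for BAI-MCTS other than the argument in \cite{lian}.

\section{System Model}\label{secSM}
Consider a complete $K$-ary tree of height $N$, where $K\geq2$. Layer $h$ consists of the nodes of depth $h$, which fix the configurations of the first $h$ stations. In each time slot, the coordinator tries one leaf and receives a fresh independent reward from the distribution of that leaf.

Ref.~\cite{lian} describes the rewards both as Gaussian and as lying in $[0,1]$. We assume only that every leaf $d$ has a finite mean $\mu_d$, which covers either reading. Fix $\epsilon>0$ and put
\[
\epsilon'=\epsilon/N,\qquad L=\log(1/\delta).
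\]

\section{Problem Formulation}\label{secPF}
\subsection{The Characteristic Time}
For $\bmu\in\mathbb{R}^K$ and a probability vector $\bw$, let
\begin{equation}
R_i(\bw)=\min_{j\neq i}\frac{(\mu_i-\mu_j+\epsilon')^2}{2(1/w_i+1/w_j)},
\end{equation}
with value $0$ if some weight vanishes. The characteristic time $T(\bmu)$, written $T_{\epsilon/N}(\bmu)$ in \cite{lian}, is defined by
\begin{equation}\label{eqT}
T(\bmu)^{-1}=\max_{i:\ \mu_i\geq\max_k\mu_k-\epsilon'}\ \max_{\bw}R_i(\bw).
\end{equation}
When $\bmu$ has a unique largest coordinate, the maximizing vector is unique by Lemma~\ref{lemOpt}. It is the optimal allocation $\bw^*(\bmu)$.

\subsection{The Means of Inner Nodes}
As in \cite[Appendix A]{lian}, means are assigned from the leaves upward. If $\bmu_d$ is the vector of means of the children of an inner node $d$, then
\begin{equation}\label{eqMean}
\mu_d=\langle\bw^*(\bmu_d),\bmu_d\rangle .
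\end{equation}
We will see that this is the limit of the empirical reward of $d$. Except in Proposition~\ref{propTie}, \emph{every inner node is assumed to have a unique best child}. This assumption appears in \cite[Appendix A]{lian} and is a hypothesis of the theorem of \cite{jdk} invoked there. The other children may be tied.

\section{The BAI-MCTS Algorithm}\label{secBA}
\subsection{The Sampling Rule}
The algorithm keeps a current node, initially the root. In each slot it walks down from that node. At a node with unvisited children, it moves to one of them at random, ends the walk, and obtains a reward by a random rollout to a leaf. At a node whose children have all been visited, it plays a \emph{round}, described below, and continues from the selected child. At a leaf, it draws a reward. The visit and the reward are credited to the last node of the walk and to its ancestors.

Fix an inner node and label its children $1,\ldots,K$. Let $n_i$ and $\hat\mu_i$ be the visit count and the empirical reward of child $i$, and call $n=\sum_i n_i$ the \emph{local time}. For $n\geq K$, the leader $B$ is a child with the largest $\hat\mu_i$. Put
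\begin{equation}\label{eqZ}
W_j=\frac{(\hat\mu_B-\hat\mu_j+\epsilon')^2}{2(1/n_B+1/n_j)},\qquad Z(n)=\min_{j\neq B}W_j .
\end{equation}
The challenger $O$ attains this minimum. Ties are broken by a fixed rule or by coins private to the node.

In a round, the challenger is given the \emph{share} $p=n_B/(n_B+n_O)$ and the leader the share $1-p$. Each ordered pair of children has a counter $D_{ij}$, initially zero. The round selects $O$ if $D_{BO}\leq p$ and selects $B$ otherwise. It then updates
\begin{equation}\label{eqD}
D_{BO}\leftarrow D_{BO}-p+\mathbf{1}(O\text{ is selected}).
\end{equation}
Thus $D_{ij}$ is the number of selections of $j$ minus its total share, over the past rounds with $(B,O)=(i,j)$. This is exactly the rule $\mathbb{N}^{B}_{O}\leq(1-\bar\beta(B,O))T(B,O)$ of \cite{lian}, whose right side is the total share of $O$ in those rounds and the current one.

\subsection{The Stopping Rule}
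After each slot, the current node $d$ is tested, provided that its local time is at least $K$. If
\begin{equation}\label{eqStop}
Z(n)\geq g(n_d,\delta),
\end{equation}
where $n_d\in\{n,n+1\}$ is the number of visits to $d$, then its leader becomes the current node. All statistics are kept. The algorithm stops when the current node is a leaf and returns that leaf. Let $\tau=\tau_{\epsilon,\delta}$ be the number of slots used.

The threshold is $g(m,\delta)=G(\delta)+\gamma(m)$, where
\begin{gather*}
G(\delta)=2(y+\log y),\quad y=\tfrac12\log\tfrac{K-1}{\delta},\\
\gamma(m)=4\log(4+\log(m/2)).
\end{gather*}
We use only that $G(\delta)/L\to1$ as $\delta\to0$, and that $\gamma$ is nondecreasing with $\gamma(m)=o(m)$. In particular, $\delta$ may be replaced in $g$ by $1-(1-\delta)^{1/N}$, as it is in \cite[Appendix A]{lian}.

\subsection{Theoretical Analysis}
Let $\hat T^h$ be the maximum of $T(\bmu_d)$ over the nodes $d$ of layer $h$. This is the quantity $\hat T^h_{\epsilon/N}(\bmu^h)$ of \cite{lian}.

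\begin{theorem}[{Theorem 1 of \cite{lian}, for integrable rewards}]\label{thmMain}
\textit{The BAI-MCTS algorithm satisfies}
\begin{equation}\label{eqMain}
\limsup_{\delta\to0}\frac{\E[\tau_{\epsilon,\delta}]}{\log(1/\delta)}\leq\sum_{h=0}^{N-1}\hat T^h .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{appA}.
\end{IEEEproof}

\textbf{Remark:} The proof also shows that, for small $\delta$, we have $\tau\leq9KN^3\epsilon^{-2}\log(1/\delta)$ whatever rewards are observed.

The bound \eqref{eqMain} ignores the visits that a node receives before it becomes current. To account for them, let $d_0$ be the root and let $d_{h+1}$ be the best child of $d_h$. Write $T_h=T(\bmu_{d_h})$, and let $b_h$ be the weight of $d_{h+1}$ in $\bw^*(\bmu_{d_h})$. Define $u_0=0$ and $u_{h+1}=b_h\max\{u_h,T_h\}$.

\begin{theorem}\label{thmExact}
\textit{As $\delta\to0$, the algorithm returns $d_N$ with probability tending to one, and}
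\begin{equation}
\frac{\E[\tau_{\epsilon,\delta}]}{\log(1/\delta)}\longrightarrow\sum_{h=0}^{N-1}(T_h-u_h)^+ .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{appB}.
\end{IEEEproof}

\textbf{Remark:} Since $u_1>0$, the inequality \eqref{eqMain} is strict for $N\geq2$. For $N=1$ it is an equality.

\section{Numerical Examples}\label{secEx}
Both examples are computed exactly, and neither is used to prove the theorems.

First, take $K=N=2$ and $\epsilon=0.2$. For two children with gap $\Delta$, Lemma~\ref{lemOpt} gives $\bw^*=(1/2,1/2)$ and $T=8/(\Delta+\epsilon')^2$. Let the leaf means be $(0.9,0.1)$ below one child of the root and $(0.65,0.55)$ below the other. These children have means $0.5$ and $0.6$. Hence $T_0=T_1=200$ and $u_1=100$, so the bound \eqref{eqMain} is $400$ and the exact limit is $300$.

With probability tending to one, the returned leaf has mean $0.65$, which is more than $\epsilon$ below the best mean $0.9$. Alongside its Theorem~1, Ref.~\cite{lian} asserts that the output is $\epsilon$-optimal with probability at least $1-\delta$. The example shows that this additional assertion is false in general.

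Second, we consider tied best children. We take $N=1$, so that \eqref{eqMean} is not needed and both sides of \eqref{eqMain} remain defined.

\begin{proposition}\label{propTie}
\textit{Let $N=1$ and $K=3$, and let all three leaves have the same distribution, with finite positive variance. Then \eqref{eqMain} fails.}
\end{proposition}
\begin{IEEEproof}
The argument is given in Appendix~\ref{appC}.
\end{IEEEproof}

\section{Conclusions and Discussions}\label{secCon}
We proved the sample complexity theorem for BAI-MCTS by following a single sample path. One counting lemma forces every child to be explored and dominates the stopping time. The remaining work concerns convergent sequences, so inner nodes are no harder to handle than leaves.

The approach has three limitations. First, it requires $\epsilon>0$, as does \cite{lian}. Second, it gives no rate of convergence, and we do not treat the anytime error bound stated as Theorem~2 of \cite{lian}. Third, it bounds the length of the search without certifying the returned allocation. By Section~\ref{secEx}, such a certificate requires further assumptions or a change to the algorithm.

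\appendices
\section{Proof of Theorem 1}\label{appA}
We prove three deterministic lemmas about a single node and then apply them to the tree.

First, we compute the characteristic time. Label the children so that $\mu_1=\max_i\mu_i$. For $j>1$, put
\[
a_j=\tfrac12(\mu_1-\mu_j+\epsilon')^2,\qquad f_j(x)=\frac{a_jx}{1+x}.
\]
The function $f_j$ is strictly increasing on $[0,\infty)$ and takes the value $\lambda\in(0,a_j)$ at $\lambda/(a_j-\lambda)$. As $\lambda$ goes from $0$ to $\min_ja_j$, the Euclidean norm of the vector of these points increases continuously from $0$ to $\infty$. So there are $\lambda>0$ and a positive vector $\bx^*=(x_j^*)_{j>1}$ with
\begin{equation}\label{eqX}
f_j(x_j^*)=\lambda\quad(j>1),\qquad\|\bx^*\|=1 .
\end{equation}

\begin{lemma}\label{lemOpt}
\textit{The vector $\bw^*=(1,\bx^*)/(1+\sum_jx_j^*)$ is the only maximizer of $R_1$, and $T(\bmu)^{-1}=\lambda w_1^*$. No $i$ with $\mu_i<\mu_1$ attains the maximum in \eqref{eqT}.}
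\end{lemma}
\begin{IEEEproof}
By \eqref{eqX}, $R_1(\bw^*)=\lambda w_1^*$. Let $\bw$ be any positive probability vector, fix $j>1$, and write $x=x_j^*$. Since $a_j=\lambda(1+x)/x$, the Cauchy--Schwarz inequality gives
\[
(x+x^2)R_1(\bw)\leq\frac{\lambda(1+x)^2}{1/w_1+1/w_j}\leq\lambda(x^2w_1+w_j),
\]
with equality only if $w_j=xw_1$. Summing over $j$ and using $\|\bx^*\|=1$ yields $R_1(\bw)/w_1^*\leq\lambda$, with equality only at $\bw^*$.

Now let $i$ be another index allowed in \eqref{eqT}, and obtain $\bw'$ from $\bw$ by exchanging coordinates $1$ and $i$. Then $R_i(\bw)\leq R_1(\bw')$ term by term. Indeed, the denominators agree, and each gap $\mu_i-\mu_j+\epsilon'\geq0$ is replaced by one that is larger by at least $\mu_1-\mu_i$. The inequality is strict if $\mu_i<\mu_1$.
\end{IEEEproof}

Second, we count the rounds in which the statistic is small. Give each child an arbitrary real sequence, its \emph{stream}, whose $k$-th term is the reward of its $k$-th visit. Run the sampling rule on these streams forever, without stopping, and define
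\[
M(z)=\#\{n\geq K:Z(n)\leq z\}.
\]
The update \eqref{eqD} maps $D$ to $D-p+\mathbf{1}(D\leq p)$, where $0<p<1$. This map preserves $[0,1]$, so at all times
\begin{equation}\label{eqTrack}
0\leq D_{ij}\leq1 .
\end{equation}

\begin{lemma}\label{lemCount}
\textit{For all streams and all $z\geq0$,}
\[
M(z)\leq8Kz/\epsilon'^2+2K^2 .
\]
\end{lemma}
\begin{IEEEproof}
Put $m=4z/\epsilon'^2$. Since $\hat\mu_B\geq\hat\mu_O$, we have $Z(n)\geq\epsilon'^2\min\{n_B,n_O\}/4$. So in a round with $Z(n)\leq z$, the less visited of $B$ and $O$ has count at most $m$. It also has share at least $1/2$. Charge the round to that child.

Fix a child $k$. The rounds that begin with $n_k\leq m$ form an initial segment, during which $k$ is selected at most $m$ times. At any time, the total share of $k$ minus its number of selections is $\sum_{j\neq k}(D_{kj}-D_{jk})$, which is at most $K$ by \eqref{eqTrack}. Its total share over the segment is therefore at most $m+K$, and it is charged at most $2(m+K)$ times. Summing over $k$ gives the bound.
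\end{IEEEproof}

Third, we show that convergent averages produce the optimal allocation.

\begin{lemma}\label{lemConv}
\textit{Suppose that the running average of stream $i$ converges to $\mu_i$ for every $i$, and that $\mu_1>\mu_j$ for $j>1$. Then $B=1$ for all large $n$, and}
\[
n_i/n\to w_i^*,\qquad Z(n)/n\to T(\bmu)^{-1}.
\]
\end{lemma}
\begin{IEEEproof}
Constants in this proof may depend on the streams.

\emph{Exploration.} By Lemma~\ref{lemCount}, $Z(n)\to\infty$. The running averages are bounded, so \eqref{eqZ} gives $Z(n)\leq C\min_in_i$ for a constant $C$. Hence every $n_i\to\infty$ and $\hat\mu_i\to\mu_i$. For large $n$ we thus have $B=1$ and, with $x_j=n_j/n_1$,
\begin{equation}\label{eqW}
W_j=(1+o(1))\,n_1f_j(x_j)\qquad(j>1).
\end{equation}

\emph{Balance.} Consider
\[
\Psi=n_1^2-\sum_{j>1}n_j^2+2\sum_{j>1}(n_1+n_j)D_{1j}.
\]
In a round with $(B,O)=(1,j)$, update $D_{1j}$ first and the counts afterwards. If $1$ is selected, the update of $D_{1j}$ changes $\Psi$ by $-2n_1$, and the squares then change it by $2n_1+1$. If $j$ is selected, these changes are $2n_j$ and $-2n_j-1$. In both cases, updating the counts in the last sum adds between $0$ and $2(K-1)$, by \eqref{eqTrack}. Thus $\Psi$ eventually has bounded increments, and $\Psi=O(n)$. The last sum is also $O(n)$, so
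\[
n_1^2-\sum_{j>1}n_j^2=O(n).
\]
It follows that $2n_1^2=\sum_in_i^2+O(n)\geq n^2/K-O(n)$. Dividing the last display by $n_1^2$ now gives $\|\bx\|\to1$.

\emph{Ratios.} Since $\|\bx^*\|=1$, at each time some $k>1$ has $x_k\leq\|\bx\|x_k^*$. By \eqref{eqX} and \eqref{eqW}, therefore, $Z(n)\leq(\lambda+o(1))n_1$. Fix $j>1$ and $\theta>0$. As $f_j(x_j^*+\theta)>\lambda$, after some local time $s$ the child $j$ is never the challenger while $x_j>x_j^*+\theta$. Considering the last selection of $j$, and using that $n_1$ never decreases, we get
\[
n_j\leq\max\{s,\ (x_j^*+\theta)n_1+1\}.
\]
Hence $\limsup x_j\leq x_j^*$. Every limit point of $\bx$ lies coordinatewise between $0$ and $\bx^*$ and has the same norm as $\bx^*$, so $\bx\to\bx^*$. By Lemma~\ref{lemOpt} and \eqref{eqW}, $n_i/n\to w_i^*$ and $Z(n)/n\to\lambda w_1^*=T(\bmu)^{-1}$.
\end{IEEEproof}

Finally, we turn to the tree. We draw all randomness in advance, as in the usual reward-stack model \cite{ls}. Independently, each leaf receives an i.i.d.\ stream, each inner node an order of expansion and any tie-breaking coins, and each inner node other than the root the reward of its single rollout. Working upward, define the stream of an inner node to be its rollout reward, if any, followed by the rewards obtained by running the sampling rule forever on the streams of its children.

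This defines $Z_d(n)$ and $M_d(z)$ for every inner node $d$, \emph{without reference to $\delta$}. For each $\delta$, the algorithm that reads these random variables has the correct law. A node at or below the current node changes its state only when a walk reaches it, and it then follows the same rule whichever node is current. Its statistic at local time $n$ is therefore $Z_d(n)$.

By the strong law of large numbers, almost surely the running average of every leaf converges to its mean. If the running averages of the children of $d$ converge to their means, Lemma~\ref{lemConv} gives
\[
\sum_i\frac{n_i}{n}\hat\mu_i\to\langle\bw^*(\bmu_d),\bmu_d\rangle=\mu_d .
\]
One rollout reward does not affect the limit, so the running average of $d$ converges to $\mu_d$. By induction, Lemma~\ref{lemConv} applies at every inner node. Thus $Z_d(n)/n\to T(\bmu_d)^{-1}$, and hence
\begin{equation}\label{eqM}
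M_d(z)/z\to T(\bmu_d)\quad\text{almost surely as }z\to\infty .
\end{equation}

Fix an integer $t\geq1$, and consider those of the first $t$ slots in which a given node $d$ is current. Each raises the local time $n$ of $d$ by one. At most $K-1$ of them end with $n<K$, and at most one passes the test \eqref{eqStop}. All the others end with $Z_d(n)<g(n_d,\delta)\leq g(t,\delta)$. At most one node of each layer is ever current, so
\begin{equation}\label{eqKey}
\min\{\tau,t\}\leq NK+\sum_{h=0}^{N-1}\max_{d\text{ in layer }h}M_d(g(t,\delta)).
\end{equation}
Choose $t=\lceil9NKL/\epsilon'^2\rceil$. Then $g(t,\delta)$ is deterministic and $g(t,\delta)/L\to1$. By Lemma~\ref{lemCount}, the right side of \eqref{eqKey} is at most $(8NK/\epsilon'^2+o(1))L$, uniformly over all sample paths. For small $\delta$ this is less than $t$, so the left side equals $\tau$. After division by $L$, the right side is uniformly bounded, and by \eqref{eqM} it converges almost surely to $\sum_h\hat T^h$. Bounded convergence gives \eqref{eqMain}.
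\hfill$\blacksquare$

\section{Proof of Theorem 2}\label{appB}
Use the construction of Appendix~\ref{appA}, and fix a sample path on which all running averages converge to their means. We show by induction that, for small $\delta$, the node $d_h$ becomes current with $(u_h+o(1))L$ visits. This is clear for $h=0$.

At $d=d_h$, the test compares $Z_d(n)-\gamma(n_d)$ with $G(\delta)=(1+o(1))L$. The first quantity does not depend on $\delta$, and it is asymptotic to $n/T_h$ by Lemma~\ref{lemConv}. So, for each $\theta>0$ and all small $\delta$, the test fails whenever $n\leq(T_h-\theta)L$ and passes whenever $n\geq(T_h+\theta)L$. The algorithm therefore leaves $d_h$ at local time $(\max\{u_h,T_h\}+o(1))L$, having spent $((T_h-u_h)^++o(1))L$ slots there. By Lemma~\ref{lemConv}, the leader at that time is $d_{h+1}$, and it has $(u_{h+1}+o(1))L$ visits.

Hence, almost surely, the output is $d_N$ for all small $\delta$ and $\tau/L\to\sum_h(T_h-u_h)^+$. Since $\tau/L$ is uniformly bounded for small $\delta$, both assertions follow by bounded convergence.
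\hfill$\blacksquare$

\section{Proof of Proposition 1}\label{appC}
Write $T=T(\bmu)$. By Lemma~\ref{lemOpt}, each continuous function $R_i$ has maximum $1/T$ and a unique maximizer. That maximizer gives weight $\sqrt2-1\in(0.41,0.42)$ to $i$ and weight $1-1/\sqrt2\in(0.29,0.30)$ to each other child.

First, the proof in Lemma~\ref{lemConv} that all counts diverge does not use uniqueness. So the empirical gaps tend to zero almost surely. Also, $\tau\to\infty$ as $\delta\to0$, because $G(\delta)\to\infty$. Let $B$ be the final leader and $\bw$ the final vector of proportions $n_i/\tau$. The stopping test gives, almost surely,
\begin{equation}\label{eqTie}
(1-o(1))L\leq\tau R_B(\bw)\leq\tau/T .
\end{equation}
In particular, $\E[(T-\tau/L)^+]\to0$. If \eqref{eqMain} held, we would obtain $\E|\tau/L-T|\to0$, and \eqref{eqTie} would give $R_B(\bw)\to1/T$ in probability. Put $m=\lceil TL\rceil$. With probability tending to one, the final count of the leader would then lie in $I=[0.41m,0.42m]$, and the other two counts in $J=[0.29m,0.30m]$.

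Next, let $A$ be the event that the running average of each of the three streams is below the common mean at every count in $I$ and above it at every count in $J$. On $A$ the final state just described is impossible, since the leader would have the smallest empirical reward. By Donsker's theorem \cite{bill}, the linearly interpolated centered partial sums of i.i.d.\ variables of variance $\sigma^2\in(0,\infty)$, rescaled by $m$ in time and $\sigma\sqrt m$ in space, converge in law in $C[0,1]$ to Brownian motion. The paths that are positive on $[0.29,0.30]$ and negative on $[0.41,0.42]$ form an open set of Wiener measure $q>0$. The streams are independent, so $\liminf\mathbb{P}(A)\geq q^3>0$, a contradiction.
\hfill$\blacksquare$

\end{document}
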